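# Swap Regret with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

External regret over $K$ actions can be minimized with far fewer than $K$ bits of memory. Polylogarithmic memory gives a polynomial rate against oblivious adversaries, and about $\sqrt K$ bits give small regret against adaptive ones. In this paper, we show that neither guarantee extends to swap regret. We first prove that an adaptive adversary forces every randomized learner with $M\le K/\mathrm{polylog}(K)$ bits to incur swap regret $\Omega(T/\log (2M))$, however large the horizon $T$ is. We then prove that an oblivious adversary forces swap regret $\Omega(T/\log T)$ whenever $M\le K/\mathrm{polylog}(T)$. Finally, we give a low-memory learner and a matching lower bound: for memory between polylogarithmic and $K^{1/2-\delta}$, the minimax swap regret against oblivious adversaries is $\Theta(T\min\{1,\log K/\log T\})$, for horizons up to $2^{K^{\delta/8}}$.

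## 1. Introduction

No-regret learning is a basic tool in prediction, optimization and game theory. Its classical algorithms store at least one number per action, which is impractical when the number $K$ of actions is very large. Srinivas et al. (2022) therefore asked what can be achieved with $M\ll K$ bits. For external regret, the question is now well understood (Peng & Zhang, 2023; Peng & Rubinstein, 2023). Against an oblivious adversary, the optimal regret over $T$ rounds is $\tilde\Theta(\min\{T,\sqrt{KT/M}\})$, so a small memory lengthens learning only by a polynomial factor. Against an adaptive adversary, $\tilde O(\sqrt K/\varepsilon)$ bits suffice for average regret $\varepsilon$.

Many applications need a stronger criterion. External regret compares the learner with the best fixed action, whereas swap regret compares it with the best rule that replaces each played action by another. Small swap regret is what drives repeated play to correlated equilibrium (Foster & Vohra, 1997; Hart & Mas-Colell, 2000; Blum & Mansour, 2007).

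Much less is known about the memory that swap regret requires. The classical algorithms store $K^2$ numbers. The algorithms of Dagan et al. (2024) and Peng & Rubinstein (2024) store $O(K/\varepsilon)$ numbers, and take a number of rounds exponential in $1/\varepsilon$. To our knowledge, it has remained open whether the sublinear-memory guarantees for external regret have counterparts for swap regret. We show that they do not, for either type of adversary.

### 1.1. Challenges and Contributions

The table compares the two criteria. Here $c>0$ is an absolute constant and $\delta>0$ is fixed. The upper bounds require $M\ge\mathrm{polylog}(KT)$, and the first row assumes $\log T\le K^{\delta/8}$.

| Adversary | Memory | Average external regret (known) | Average swap regret (this paper) |
|---|---|---|---|
| Oblivious | $M\le K^{1/2-\delta}$ | $\tilde O(\sqrt{K/(MT)})$ | $\Theta(\min\{1,\log K/\log T\})$ |
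| Oblivious | $M\le cK/\log^5T$ | $\tilde O(\sqrt{K/(MT)})$ | $\Omega(1/\log T)$ |
| Adaptive | $M\le cK/\log^4K$ | $\tilde O(\sqrt{K/(MT)}+\sqrt K/M)$ | $\Omega(1/\log (2M))$ for every $T$ |

**We show that vanishing swap regret against adaptive adversaries requires nearly linear memory.** Existing lower bounds of order $T/\mathrm{polylog}(T)$ keep introducing fresh actions, and they stop when the actions run out. Over a longer horizon each action must be reused, and one swap function must profit from all its uses. We reduce this task to building rewards in which a fixed swap rule improves every rewarding action, apart from a few that the learner cannot guess. Our adversary makes each correct guess usable only once per period. A memory of $M$ bits then yields only about $M$ additional correct guesses per period.

**We show that, against oblivious adversaries, a learner needs nearly linear memory or exponentially many rounds.** An oblivious adversary cannot react to a correct guess, so the argument must change. We use a periodic schedule at every time scale, chosen so that the swap rule stays consistent under reuse and each period contains more secrets than the learner can store. As a result, average swap regret $\varepsilon$ requires either $\Omega(\varepsilon^5K)$ bits or $2^{\Omega(1/\varepsilon)}$ rounds.

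**We determine the minimax rate up to a constant factor when $M\le K^{1/2-\delta}$.** We give a learner that has average swap regret $O(\log K/\log T)$ with polylogarithmic memory. To match it, the best action at each time scale must remain unidentified for $K^{\Omega(1)}$ steps of the next scale, even though its rewards are visible throughout. We achieve this with a planted set-disjointness distribution. In this regime the optimal number of rounds is $K^{\Theta(1/\varepsilon)}$, compared with $\tilde\Theta(K/(M\varepsilon^2))$ for external regret.

### 1.2. Related Work

**Memory bounds for external regret.** Srinivas et al. (2022) proved the lower bound $\Omega(\sqrt{KT/M})$. Peng & Zhang (2023) gave the first sublinear-memory algorithm against oblivious adversaries, and Peng & Rubinstein (2023) obtained the near-optimal algorithms quoted above. Linear-memory lower bounds are known for deterministic learners and for adversaries that see the learner's current mixed strategy (Woodruff et al., 2023; Peng & Rubinstein, 2023). Our adversaries see at most the past actions. We use the oblivious algorithm of Peng & Rubinstein (2023) as a subroutine. We also take two ideas from their adaptive lower bound: switching off recently played actions, and treating the memory state as advice that can be guessed.

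**Algorithms for swap regret.** Stoltz & Lugosi (2005) and Blum & Mansour (2007) reduced internal and swap regret to external regret. The latter reduction gives swap regret $O(\sqrt{KT\log K})$. Dagan et al. (2024) and Peng & Rubinstein (2024) reach average swap regret $\varepsilon$ in $(\log K/\varepsilon^2)^{O(1/\varepsilon)}$ rounds by telescoping over time scales. Our upper bound uses their telescoping argument. Working at one random scale is familiar from adversarial prediction (Drucker, 2013) and randomized multilevel estimation (Rhee & Glynn, 2015). Sampling rounds within a block is a standard device (Awerbuch & Kleinberg, 2004).

**Lower bounds for swap regret.** Dagan et al. (2024) and Peng & Rubinstein (2024) showed that $\min\{\tilde\Omega(K/\varepsilon^2),\exp(\varepsilon^{-\Omega(1)})\}$ rounds are necessary, or bounds of this type. Anagnostides et al. (2026) prove a related bound beyond normal-form games. Arranging time in a tree, with rewards that increase with depth, comes from the first two papers. Their bounds allow unlimited memory, so they cannot extend past the Blum–Mansour horizon $\tilde O(K/\varepsilon^2)$. Ours apply far beyond it.

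**Set disjointness.** The distribution in Section 5.2 is the usual one for multiparty unique disjointness (Alon et al., 1999; Bar-Yossef et al., 2004; Chakrabarti et al., 2003). We analyze it by the conditional information method of Bar-Yossef et al., and include a proof of the small-success-probability bound that we need.

## 2. Preliminaries and Problem Formulation

We write $[n]=\{1,\dots,n\}$, and $\log$ is the base-2 logarithm.

**Swap regret.** In round $t\in[T]$, the learner chooses a distribution $p_t$ on $[K]$, plays $a_t\sim p_t$, and observes a reward vector $r_t\in[0,1]^K$. Its swap regret is
$$
\mathrm{SR}=\max_{\phi:[K]\to[K]}\ \sum_{t=1}^T\sum_{a\in[K]}p_t(a)\big(r_t(\phi(a))-r_t(a)\big).
$$
External regret restricts $\phi$ to constant maps. Taking every $p_t$ to be a point mass gives the swap regret of the realized actions. Our lower bounds allow arbitrary $p_t$ and our learner uses point masses, so our results hold under both conventions.

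**Learners with bounded memory.** An $M$-bit learner, with $M\ge1$, carries a state $s_t\in\{0,1\}^M$ between rounds. It may freely read the time $t$ and an unlimited random tape, which also determines $s_1$. Given these, $p_t$ is an arbitrary function of $s_t$, and $s_{t+1}$ is an arbitrary function of $(s_t,a_t,r_t)$. Computation within a round is unrestricted.

**Adversaries.** An oblivious adversary fixes $r_1,\dots,r_T$ in advance. An adaptive adversary chooses $r_t$ as a function of $a_1,\dots,a_{t-1}$ and its own randomness. Neither sees the learner's state or tape.

We study the minimax value $\inf_{\text{learner}}\sup_{\text{adversary}}\mathbb E[\mathrm{SR}]$ over $M$-bit learners. We denote it by $R_{\rm obl}(K,M,T)$ for oblivious adversaries and by $R_{\rm ad}(K,M,T)$ for adaptive ones.

## 3. Swap Regret against Adaptive Adversaries

We first isolate the structure shared by all our lower bounds.

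**Definition 3.1 (Ladder).** A *ladder of height $D$* is a randomized adversary with disjoint levels $A_1,\dots,A_D\subseteq[K]$. Before $a_t$ is drawn, it chooses a set $O_t\subseteq\bigcup_jA_j$ of *active* actions. An active action in $A_j$ has reward
$$
\rho_j=\frac12+\frac j{2D},
$$
and all other actions have reward $0$. The adversary's initial randomness also determines a stochastic matrix $P$ and a distribution $q$ on $[K]$ such that

1. $P(a,A_{j+1})=1$ for all $j<D$ and $a\in A_j$;
2. $q(O_t)\ge1-\frac1{4D}$ for all $t$.

An active action $a$ is *covered* in round $t$ if $a\notin A_D$ and $P(a,O_t)\ge1-\frac1{4D}$. Otherwise it is *exposed*. Round $t$ is a *hit* if $a_t$ is exposed.

A learner that mostly plays inactive actions loses to $q$, and one that plays covered actions loses to $P$. It can therefore avoid regret only through hits.

**Lemma 3.1.** *Against a ladder of height $D$, every learner satisfies*
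$$
\mathbb E[\mathrm{SR}]\ge\frac T{10D}-\mathbb E[\text{number of hits}].
$$

We now construct a ladder in which hits are rare. Let $D$ be the least positive integer with
$$
2^{D-1}\ge40DM, \tag{1}
$$
so that $D=\Theta(\log(2M))$. Divide time into periods of $L=2^{D-1}$ rounds. Identify the rounds of each period with the leaves of one complete binary tree, whose root has level $1$. A node at level $j$ spans $\ell_j=2^{D-j}$ consecutive rounds, and it is visited once per period.

**Construction 1 (Adaptive ladder).**

1. Give each node at level $j$ its own $4D\ell_j$ *cells*, each consisting of $n=80D$ actions. Let $A_j$ be the set of all actions of level-$j$ nodes.
2. In each cell, choose one action independently and uniformly as its *key*. The keys remain the same in all periods.
3. During the first half of a visit to an internal node, all its actions are eligible. During the second half, and during a visit to a leaf, only its keys are eligible. The actions of a node are not eligible outside its visits.
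4. An eligible action is active unless the learner has already played it during the current visit to its node.

**Theorem 3.1 (Adaptive lower bound).** *Let $D$ be as in (1). If $K\ge25600\,D^4M$, then for every $T\ge1$,*
$$
R_{\rm ad}(K,M,T)\ge\frac T{20D}.
$$

Thus average swap regret below a sufficiently small constant times $1/\log K$ requires $\Omega(K/\log^4K)$ bits, regardless of the horizon.

**Remark 3.1.** At this accuracy the memory bound is optimal up to polylogarithmic factors, since the algorithm of Dagan et al. (2024) uses $O(K/\varepsilon)$ space. For external regret, the same accuracy needs only $\tilde O(\sqrt K)$ bits.

## 4. Swap Regret against Oblivious Adversaries

An oblivious adversary cannot switch off a key once it has been found. We instead build a ladder from many independent copies of the following object.

**Definition 4.1 (Hiding gadget).** A *gadget with $B\ge2$ steps on $u$ elements* is a random tuple $(\sigma,S_1,\dots,S_B)$ with $S_i\subseteq[u]$. The *key* $\sigma$ belongs to every $S_i$, and each other element belongs to at most one $S_i$.

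The gadget is *$(M,\eta)$-hiding* if the following holds for every $i\in[B-1]$. For any fixed $z_0$, any maps $F_1,\dots,F_i$ with values in $\{0,1\}^M$, and any map $g$ with values in $[u]$,
$$
\Pr[g(z_i)=\sigma]\le\eta,\qquad\text{where } z_k=F_k(z_{k-1},S_k). \tag{2}
$$

Section 5 provides two such gadgets. Given one of them and a horizon $T\ge2$, set
$$
D=\Big\lceil\frac{\log T}{\log B}\Big\rceil+1,\qquad W=40D^2M,\qquad \ell_j=B^{D-j}. \tag{3}
$$
Node $v\in\{0,1,\dots\}$ at level $j\in[D]$ spans rounds $v\ell_j+1,\dots,(v+1)\ell_j$. For $j<D$, its $i$-th child is node $Bv+i-1$ at level $j+1$. The *label* of node $v$ is $v\bmod W$. Rounds after $T$ are discarded.

**Construction 2 (Oblivious ladder).**

1. For each level $j$ and label $w\in\{0,\dots,W-1\}$, reserve $u$ actions and draw an independent gadget on them. Let $A_j$ be the set of actions reserved for level $j$.
2. Each node uses the gadget with its level and label.
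3. For $j<D$, during the $i$-th child of a level-$j$ node, the active actions in $A_j$ are the set $S_i$ of that node's gadget.
4. At level $D$, only the key of the current node is active.

The labels of a node's children depend only on the node's own label. This is why a single swap rule works every time a gadget is reused.

**Theorem 4.1 (Oblivious lower bound).** *Let $D$ be as in (3). Suppose that there is an $(M,\frac1{80D^2})$-hiding gadget with $B$ steps on $u$ elements, and that $K\ge40D^3Mu$. Then*
$$
R_{\rm obl}(K,M,T)\ge\frac T{20D}.
$$

Unlike Theorem 3.1, this lower bound weakens as $T$ grows. We next show that it must, using the following result.

**Fact 4.1 (Peng & Rubinstein, 2023, Theorem 1.1).** *There is a constant $c_0\ge1$ with the following property. If $K,B\ge c_0$ and $\log^{c_0}(KB)\le m\le K$, then some randomized algorithm $\mathsf{Ext}$, which uses $m$ bits and selects one action per step, has expected external regret at most $\sqrt{KB/m}\,\log^{c_0}(KB)$ on every fixed sequence of $B$ reward vectors.*

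The cited theorem holds with probability $1-(KB)^{-\omega(1)}$, which implies this form. Put
$$
\lambda=\log(KT),\quad m=\lfloor M/2\rfloor,\quad B=\Big\lceil\frac Km\lambda^{2c_0+2}\Big\rceil,\quad h=\Big\lfloor\frac{\log T}{\log B}\Big\rfloor-1. \tag{4}
$$

**Algorithm 1 (Random-scale learner).**

1. If $h<1$, play arbitrarily. Otherwise draw $J$ uniformly from $\{0,\dots,h-1\}$.
2. Let $T'$ be the largest multiple of $B^h$ that is at most $T$. Split $[T']$ into blocks of $B^J$ rounds, and group the blocks into epochs of $B$ blocks.
3. Start a fresh copy of $\mathsf{Ext}$ in each epoch.
4. In each block, obtain one action from $\mathsf{Ext}$ and play it throughout the block. Give $\mathsf{Ext}$ the reward vector of one uniformly random round of the block.
5. Play arbitrarily after round $T'$.

**Theorem 4.2 (Oblivious upper bound).** *There is an absolute constant $C$ such that, if $T\ge2$ and $C\log^C(KT)\le M\le K$, then Algorithm 1 uses at most $M$ bits and satisfies*
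$$
\mathbb E[\mathrm{SR}]\le C\,T\,\frac{\log(K/M)+\log\log(KT)}{\log T}
$$
*on every fixed reward sequence.*

## 5. Case Studies

It remains to construct hiding gadgets. The two gadgets of this section give the following bounds.

**Theorem 5.1.** *Let $T\ge2$.*

1. *Let $D=\lceil\log T\rceil+1$. If $K\ge3200\,D^5M$, then $R_{\rm obl}(K,M,T)\ge T/(20D)$.*
2. *Let $B\ge2$ be an integer and $D=\lceil\log T/\log B\rceil+1$. If $K\ge2^{20}D^7B^3M^2$, then $R_{\rm obl}(K,M,T)\ge T/(20D)$.*

### 5.1. Nearly Linear Memory: The Elimination Gadget

Choose $\sigma$ uniformly from $[u]$, and set $S_1=[u]$ and $S_2=\{\sigma\}$. Since $S_1$ is constant, this gadget is $(M,1/u)$-hiding for every $M$. Theorem 4.1 with $B=2$ and $u=80D^2$ gives part 1 of Theorem 5.1.

**Remark 5.1.** Fix $C,\alpha,\delta>0$. No family of learners with $K^{1-\delta}\mathrm{polylog}(T)$ bits has expected swap regret at most $K^CT^{1-\alpha}$. Indeed, at $T=\lceil K^{(C+1)/\alpha}\rceil$ this bound is at most $T/K$, whereas part 1 gives $\Omega(T/\log K)$ for large $K$. The same conclusion holds for internal regret, since swap regret is at most $K$ times internal regret.

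### 5.2. Memory below $\sqrt K$: The Planted Gadget

Independently for each $e\in[u]$, draw an owner $d_e$ uniformly from $[B]$ and a uniform bit $x_e$. Draw $\sigma$ uniformly from $[u]$, independently of these, and set
$$
Y_k=\{e:d_e=k,\ x_e=1\},\qquad S_k=Y_k\cup\{\sigma\}.
$$
Any two of the sets $S_k$ determine the key. However, a learner with little memory cannot retain enough of one set to compare it with the next.

**Lemma 5.1.** *For $u\ge2$, the planted gadget is $(M,2\sqrt{B^3M/u})$-hiding.*

Taking $u=25600\,D^4B^3M$ makes the hiding parameter $1/(80D^2)$. Since $40\cdot25600\le2^{20}$, Theorem 4.1 gives part 2 of Theorem 5.1. Combining it with Theorem 4.2 determines the minimax rate.

**Theorem 5.2 (Minimax rate).** *Fix $\delta\in(0,1/2)$, and let $C$ be as in Theorem 4.2. Suppose that $K$ is sufficiently large, $1\le\log T\le K^{\delta/8}$, and $C\log^C(KT)\le M\le K^{1/2-\delta}$. Then*
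$$
R_{\rm obl}(K,M,T)=\Theta\Big(T\min\Big\{1,\frac{\log K}{\log T}\Big\}\Big),
$$
*where the implied constants depend only on $\delta$.*

## 6. Conclusion

We showed that the sublinear-memory guarantees for external regret fail for swap regret. With memory a polylogarithmic factor below $K$, average swap regret does not vanish against adaptive adversaries, and it decays no faster than $1/\log T$ against oblivious ones. For $M\le K^{1/2-\delta}$ we obtained the oblivious minimax rate up to a constant factor. For memory between about $\sqrt K$ and $K/\mathrm{polylog}(T)$, our oblivious upper and lower bounds still differ by a factor $O(\log(K/M)+\log\log(KT))$.

## References

Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 1999.

Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., and Zhang, B. H. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.

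Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *Proc. STOC*, 2004.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

Blum, A. and Mansour, Y. From external to internal regret. *Journal of Machine Learning Research*, 2007.

Chakrabarti, A., Khot, S., and Sun, X. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. In *Proc. CCC*, 2003.

Dagan, Y., Daskalakis, C., Fishelson, M., and Golowich, N. From external to swap regret 2.0: An efficient reduction for large action spaces. In *Proc. STOC*, 2024. arXiv:2310.19786.

Drucker, A. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

Foster, D. P. and Vohra, R. V. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.

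Hart, S. and Mas-Colell, A. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. In *Proc. FOCS*, 2023. arXiv:2303.01673.

Peng, B. and Rubinstein, A. Fast swap regret minimization and applications to approximate correlated equilibria. In *Proc. STOC*, 2024. arXiv:2310.19647.

Peng, B. and Zhang, F. Online prediction in sub-linear space. In *Proc. SODA*, 2023.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

Srinivas, V., Woodruff, D. P., Xu, Z., and Zhou, S. Memory bounds for the experts problem. In *Proc. STOC*, 2022.

Stoltz, G. and Lugosi, G. Internal regret in on-line portfolio selection. *Machine Learning*, 2005.

Woodruff, D. P., Zhang, F., and Zhou, S. On robust streaming for learning with experts: Algorithms and lower bounds. In *Proc. NeurIPS*, 2023.

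## Appendix A. Proof of Lemma 3.1

Let $X_t$ be the set of exposed actions in round $t$, and put
$$
U=\sum_tp_t(O_t),\qquad X=\sum_tp_t(X_t).
$$
On every realization, $\mathrm{SR}$ is at least the average gain of any random swap function. We use two of them.

First, draw $\phi(a)$ from $P(a,\cdot)$ for each $a$. Swapping an inactive action gains at least $0$, and swapping an exposed action gains at least $-1$. Swapping a covered action in $A_j$ gains on average at least
$$
\Big(1-\frac1{4D}\Big)\rho_{j+1}-\rho_j\ge\frac1{2D}-\frac1{4D}=\frac1{4D}.
$$
Hence
$$
\mathrm{SR}\ge\frac{U-X}{4D}-X. \tag{5}
$$

Second, map all actions to a single action drawn from $q$. Its mean reward in each round is at least $(1-\frac1{4D})\rho_1\ge\frac12$, while the learner earns at most $p_t(O_t)$. Hence
$$
\mathrm{SR}\ge\frac T2-U. \tag{6}
$$

Multiplying (5) by $4D$ and adding (6) gives $(4D+1)\,\mathrm{SR}\ge T/2-(4D+1)X$. Therefore
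$$
\mathrm{SR}\ge\frac T{8D+2}-X\ge\frac T{10D}-X.
$$
The set $X_t$ is determined before $a_t$ is drawn from $p_t$, so $\mathbb E[X]$ is the expected number of hits. ∎

## Appendix B. Proof of Theorem 3.1

**Number of actions.** Each level contains $(L/\ell_j)\cdot4D\ell_j\cdot80D=320D^2L$ actions. The minimality of $D$ in (1) gives $L<80DM$. The construction therefore uses fewer than $25600D^4M$ actions. Any remaining actions are never active.

**The construction is a ladder.** A level-$j$ node has $4D\ell_j$ keys, and at most $\ell_j$ of them are played during one visit. Thus at least a fraction $1-\frac1{4D}$ of its keys is active in every round of the visit.

Let $q$ be uniform on the keys of the root. Every round belongs to a visit to the root, so $q(O_t)\ge1-\frac1{4D}$.

For an action $a$ of an internal node, let $P(a,\cdot)$ be uniform on the keys of the left child if $a$ is not a key, and uniform on the keys of the right child if $a$ is a key. The other rows of $P$ are arbitrary.

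A non-key action is active only during the left child, so it is covered whenever it is active. An active key is covered during the right child. Within a period, define the *deadline* of a node to be the last round of its first half, or its only round if it is a leaf. Every hit then consists of playing an active key at or before the deadline of its node.

**Counting hits.** Condition on the learner's tape and on the independent random numbers used to sample its actions. The learner becomes deterministic, and the keys remain independent and uniform.

Fix a period, and let $T_0\le L$ be the number of its rounds that lie in $[T]$. For each $s\in\{0,1\}^M$, consider the run of this period in which the learner starts from state $s$. All visits start anew in each period, so this run is determined by $s$ and the keys.

For a cell $c$, let $\theta_c$ be its key and $\tau_c$ the deadline of its node. Order the cells by deadline, breaking ties arbitrarily. Let $G_{s,c}$ be the set of actions of $c$ that are played in this run during the visit to its node, up to round $\min\{\tau_c,T\}$.

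The vector $r_t$ is determined by the earlier actions in the period and by the keys with deadline at most $t$. By induction, the actions up to and including round $\tau$ are determined by $s$ and the keys with deadline strictly less than $\tau$. Hence $G_{s,c}$ is a function of the keys preceding $\theta_c$. Setting $f_{s,c}=\mathbf 1\{\theta_c\in G_{s,c}\}$, we obtain
$$
\sum_c\mathbb E[f_{s,c}\mid\text{preceding keys}]=\sum_c\frac{|G_{s,c}|}n\le\frac{T_0}n,
$$
because each round adds at most one action to one of the sets $G_{s,c}$.

A key that has been played stays inactive for the rest of the visit. Each cell therefore accounts for at most one hit in the period, and the number of hits in the run is at most $\sum_cf_{s,c}$.

Apply Lemma F.1, with $\hat s$ the learner's actual state at the start of the period. The expected number of hits in the period is at most $M+2T_0/n$. In the first period the starting state is fixed, so the term $M$ is absent. There are $\lceil T/L\rceil-1\le T/L$ later periods, and so
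$$
\mathbb E[\text{number of hits}]\le\frac{MT}L+\frac{2T}n\le\frac T{40D}+\frac T{40D}=\frac T{20D}.
$$
Averaging over the learner's randomness and applying Lemma 3.1 proves the theorem. ∎

## Appendix C. Proof of Theorem 4.1

Write $\eta=1/(80D^2)$. The construction uses $DWu=40D^3Mu\le K$ actions.

**The construction is a ladder.** The key of a node is active throughout that node. Since $\ell_1=B^{D-1}\ge T$, node $0$ at level $1$ spans the whole horizon. Let $q$ be the point mass on its key.

Let $a$ be an action of the gadget with level $j<D$ and label $w$. If $a$ lies in some set $S_i$ of this gadget, take the largest such $i$. Let $P(a,\cdot)$ be the point mass on the key of the gadget with level $j+1$ and label $(Bw+i-1)\bmod W$. Choose all other rows of $P$ arbitrarily, subject to Definition 3.1.

If $v\equiv w\pmod W$, then the $i$-th child of node $v$ has label $(Bw+i-1)\bmod W$. It follows that every active non-key action is covered, and that the key of an internal node is covered during its last child. A hit can therefore occur in only two ways: the learner plays the key of a current internal node during one of its first $B-1$ children, or it plays the key of the current leaf. Call these events *guesses* at the corresponding level.

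**Counting guesses at one level.** Fix $j$ and write $\ell=\ell_j$. Condition on all the learner's randomness and on all gadgets at levels other than $j$. Group the level-$j$ nodes into consecutive *windows* of $W$ nodes. Within a window the nodes have distinct labels, so their gadgets are independent.

Fix a window, and let $T_0$ be the number of its rounds that lie in $[T]$. For each $s\in\{0,1\}^M$, consider the run of the window from state $s$. For a node $v$ of the window, let $f_{s,v}\in[0,1]$ be $1/\ell$ times the number of level-$j$ guesses made during $v$, up to round $T$. This is a function of the gadgets of $v$ and of the earlier nodes in the window.

Condition on those earlier gadgets. The state $z_0$ at the start of $v$ is then fixed, and the gadget $(\sigma,S_1,\dots,S_B)$ of $v$ has its original law.

Suppose that $j<D$, and let $t$ lie in the $i$-th child of $v$, with $i<B$. During the $k$-th child, the reward vectors are fixed functions of $S_k$. Hence, for $k<i$, the state $z_k$ after that child is a function of $(z_{k-1},S_k)$. Likewise $z_i:=s_t$ is a function of $(z_{i-1},S_i)$, and $a_t$ is a function of $z_i$. By (2), the probability that $a_t$ is the key is at most $\eta$.

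If $j=D$, the action played in the single round of $v$ is determined by $z_0$. The same bound follows from (2) with a constant map $g$.

In both cases,
$$
\sum_v\mathbb E[f_{s,v}\mid\text{earlier gadgets in the window}]\le\frac{\eta T_0}\ell .
$$
By Lemma F.1, the expected number of level-$j$ guesses in the actual run of the window is at most $\ell M+2\eta T_0$. The term $\ell M$ is absent in the first window, and there are at most $T/(\ell W)$ later windows. The expected number of level-$j$ guesses over the whole horizon is therefore at most $T(M/W+2\eta)$.

**Summing over levels.** Removing the conditioning and summing over $j$ gives
$$
\mathbb E[\text{number of hits}]\le DT\Big(\frac1{40D^2}+\frac2{80D^2}\Big)=\frac T{20D}.
$$
Lemma 3.1 yields $\mathbb E[\mathrm{SR}]\ge T/(20D)$. The random reward sequence is independent of the learner's randomness, so some fixed sequence gives at least this expected regret. ∎

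## Appendix D. Proof of Theorem 4.2

We use the parameters in (4). Besides the $m$ bits of $\mathsf{Ext}$, the algorithm stores the time, $J$, the current action and the sampled round. These take $O(\lambda)$ bits, so the total is at most $M$ when $C$ is large enough.

If $h<1$, then $\log T<2\log B$, and $\mathrm{SR}\le T\le2T\log B/\log T$. Assume from now on that $h\ge1$. Then $B\le T$, and the hypotheses of Fact 4.1 hold for large $C$. The expected regret of $\mathsf{Ext}$ per step is at most
$$
\sqrt{\frac K{mB}}\;\lambda^{c_0}\le\frac1\lambda .
$$

For $0\le j\le h$, split $[T']$ into consecutive intervals $I$ of length $B^j$, and define
$$
V_j=\sum_I\max_{a\in[K]}\sum_{t\in I}r_t(a)\ \in[0,T].
$$
Condition on $J=j$. For every swap function $\phi$, the action $\phi(a_t)$ is constant on each block. Hence
$$
\mathrm{SR}\le V_j-\sum_{t\le T'}r_t(a_t)+(T-T'). \tag{7}
$$

Fix an epoch, and let $a^*$ be a best fixed action for it. Let $b_1,\dots,b_B$ be the actions supplied by $\mathsf{Ext}$, and let $\tau_1,\dots,\tau_B$ be the sampled rounds. Conditionally on the sampled rounds, $\mathsf{Ext}$ faces a fixed sequence, so
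$$
\mathbb E\sum_{i=1}^B\big(r_{\tau_i}(a^*)-r_{\tau_i}(b_i)\big)\le\frac B\lambda .
$$
The round $\tau_i$ is uniform on its block and independent of $b_i$. Multiplying by $B^j$ therefore shows that the learner's expected reward in the epoch is at least that of $a^*$ minus $B^{j+1}/\lambda$. Summing over epochs,
$$
\mathbb E\Big[\sum_{t\le T'}r_t(a_t)\ \Big|\ J=j\Big]\ge V_{j+1}-\frac T\lambda . \tag{8}
$$

Also $T-T'<B^h\le T/B\le T/\lambda$. Combining (7) and (8) and averaging over $J$ gives
$$
\mathbb E[\mathrm{SR}]\le\frac1h\sum_{j=0}^{h-1}(V_j-V_{j+1})+\frac{2T}\lambda\le\frac Th+\frac{2T}{\log T}.
$$
Since $\lfloor y\rfloor-1\ge y/3$ for $y\ge2$, the right side is at most $5T\log B/\log T$. Finally, $\log B=O(\log(K/M)+\log\log(KT))$. ∎

## Appendix E. Proofs for the Case Studies

### E.1. Proof of Lemma 5.1

Fix $i<B$, the initial state $z_0$, and the maps $F_1,\dots,F_i,g$ of Definition 4.1. Call $Z=(z_1,\dots,z_i)$ the transcript. The *null run* is the run on the inputs $Y_1,\dots,Y_i$, with no planted key. We write $\mathrm{TV}$ for total variation distance and measure information in nats.

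**Step 1: the null transcript depends little on most bits.** Let $d=(d_e)_{e\in[u]}$ be the vector of owners. Let $\Delta(e,d)$ be the total variation distance between the laws of the null transcript given $(d,x_e=0)$ and given $(d,x_e=1)$.

Each of these two laws is at distance $\Delta(e,d)/2$ from their average. By Pinsker's inequality,
$$
I(x_e;Z\mid d)\ge\tfrac12\,\mathbb E[\Delta(e,d)^2].
$$
The bits $x_e$ are independent given $d$, so $\sum_eI(x_e;Z\mid d)\le H(Z)\le BM$. The Cauchy–Schwarz inequality gives
$$
\frac1u\sum_e\mathbb E[\Delta(e,d)]\le\sqrt{\frac{2BM}u}. \tag{9}
$$

**Step 2: planting one element changes the transcript little.** Fix $e$ and the owners $d_{-e}$ of the other elements. For $w\in\{0,1\}^i$, let $Q_w$ be the law of the transcript when the $k$-th input is $Y_k\setminus\{e\}$ if $w_k=0$, and $Y_k\cup\{e\}$ if $w_k=1$. Write $\mathbf 0$ and $\mathbf 1$ for the constant vectors, and $\mathbf e_k$ for the $k$-th unit vector. The planted run, given $\sigma=e$ and $d_{-e}$, has law $Q_{\mathbf 1}$.

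Given $d_{-e}$, the sets $Y_k\setminus\{e\}$ depend on disjoint collections of bits, so they are independent. Under $Q_w$ the transcript is therefore a Markov chain, whose $k$-th transition kernel $\kappa_k^{w_k}$ depends on $w$ only through $w_k$.

Change the coordinates of $w$ from $0$ to $1$ one at a time, starting from the last. When coordinate $k$ is changed, all earlier coordinates are still $0$. The triangle inequality gives
$$
\mathrm{TV}(Q_{\mathbf 0},Q_{\mathbf 1})\le\sum_{k=1}^i\mathbb E_{Q_{\mathbf 0}}\Big[\mathrm{TV}\big(\kappa_k^0(z_{k-1},\cdot),\kappa_k^1(z_{k-1},\cdot)\big)\Big]\le\sum_{k=1}^i\mathrm{TV}(Q_{\mathbf 0},Q_{\mathbf e_k}).
$$
The second inequality holds because the $k$-th expectation equals the distance between the laws of $(z_1,\dots,z_k)$ under $Q_{\mathbf 0}$ and $Q_{\mathbf e_k}$.

Given $d_{-e}$ and $d_e=k\le i$, the null transcript has law $Q_{\mathbf 0}$ when $x_e=0$, and law $Q_{\mathbf e_k}$ when $x_e=1$. Since $d_e$ is uniform on $[B]$,
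$$
\mathrm{TV}(Q_{\mathbf 0},Q_{\mathbf 1})\le B\,\mathbb E[\Delta(e,d)\mid d_{-e}]. \tag{10}
$$

**Step 3: the success probability.** Averaging $Q_{\mathbf 0}$ over $d_{-e}$ gives the null law conditioned on $x_e=0$, an event of probability $1/2$. By (10),
$$
\Pr[g(z_i)=e\mid\sigma=e]\le2\Pr\nolimits_{\rm null}[g(z_i)=e]+B\,\mathbb E[\Delta(e,d)].
$$
The null probabilities sum to $1$ over $e$. Averaging over $e$ and using (9),
$$
\Pr[g(z_i)=\sigma]\le\frac2u+\sqrt{\frac{2B^3M}u}\le2\sqrt{\frac{B^3M}u},
$$
where the last step uses $B^3M\ge8$ and $u\ge2$. ∎

### E.2. Proof of Theorem 5.2

The assumptions give $\log\log(KT)=O(\log K)$. The upper bound then follows from Theorem 4.2 and the trivial bound $\mathrm{SR}\le T$.

For the lower bound, take $B=\lfloor K^{\delta/3}\rfloor$ in part 2 of Theorem 5.1. For large $K$ we have $B\ge2$ and $D\le\log T+2\le K^{\delta/8}+2$. Hence, for large $K$,
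$$
2^{20}D^7B^3M^2\le2^{20}(K^{\delta/8}+2)^7K^{1-\delta}\le K.
$$
It follows that $R_{\rm obl}(K,M,T)\ge T/(20D)$, where
$$
D\le2+\frac{\log T}{\log B}=O_\delta\Big(\max\Big\{1,\frac{\log T}{\log K}\Big\}\Big).
$$
This is the claimed lower bound. ∎

## Appendix F. Technical Lemma

The following exponential-moment bound limits the value of a starting state that may depend on all the hidden variables.

**Lemma F.1.** *Let $\theta_1,\dots,\theta_N$ be random variables, and let $\mathcal S$ be a finite set. For each $s\in\mathcal S$ and $k\in[N]$, let $f_{s,k}\in[0,1]$ be a function of $\theta_1,\dots,\theta_k$, and put $\mu_{s,k}=\mathbb E[f_{s,k}\mid\theta_1,\dots,\theta_{k-1}]$. Suppose that $\sum_k\mu_{s,k}\le b$ almost surely for every $s$. Then every $\mathcal S$-valued random variable $\hat s$ satisfies*
$$
\mathbb E\sum_{k=1}^Nf_{\hat s,k}\le\log|\mathcal S|+2b.
$$

*Proof.* Let $H_s=\sum_kf_{s,k}$. Since $2^y\le1+y$ on $[0,1]$,
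$$
\mathbb E\big[2^{f_{s,k}}e^{-\mu_{s,k}}\mid\theta_1,\dots,\theta_{k-1}\big]\le(1+\mu_{s,k})e^{-\mu_{s,k}}\le1.
$$
Iterating gives $\mathbb E[2^{H_s}e^{-\sum_k\mu_{s,k}}]\le1$, and hence $\mathbb E[2^{H_s}]\le e^b\le2^{2b}$. By Jensen's inequality,
$$
2^{\mathbb E[H_{\hat s}]}\le\mathbb E[2^{H_{\hat s}}]\le\sum_{s\in\mathcal S}\mathbb E[2^{H_s}]\le|\mathcal S|\,2^{2b}.
$$
Taking logarithms proves the lemma. ∎
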